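\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\He}{He}
\newcommand{\R}{\mathbb{R}}\newcommand{\Z}{\mathbb{Z}}\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\!\top}}

\title{Nearly tight sums of fourth powers,\\ and a linear gap for spherical 4- and 5-designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N(n)$ be the least number of real linear forms whose fourth powers sum to
$|x|^4$ on $\R^n$. We prove that $N(n)\ge\binom{n+1}2+cn$, with an absolute constant
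$c>0$, whenever $n\ge4$ and $n+2$ is not an odd square. The linear term has the correct
order when $n$ is a power of $4$. We also show that, in every dimension, an equally
weighted spherical $4$- or $5$-design either attains the Delsarte--Goethals--Seidel
bound or exceeds it by at least $cn$ points. For each fixed strength $t\ge6$, and all
$n$ outside a set of density zero, positively weighted $t$-designs exceed that bound by
at least $n/\log^2n$ points if $t$ is even, and $n^2/\log^2n$ points if $t$ is odd.
\end{abstract}

\section{Introduction}

Write $N(n)$ for the least $N$ such that
\[
  |x|^4=\ell_1(x)^4+\dots+\ell_N(x)^4\qquad(x\in\R^n)
\]
for some real linear forms $\ell_j$. Equivalently, it is the least $N$ for which
$\ell_2^n$ embeds isometrically in $\ell_4^N$ \cite{LV,Rez}. Following Wang, Wang and
Wang \cite{WWW}, Phillips \cite{Ph} used identities with $N(4)=11$ and $N(3)=6$ terms to
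construct correlation matrices that are incompatible with uniform and with arcsine
margins. He observed that the inequality $N(4)>10$ prevents this method from reaching
dimension $10$, which Wang and Zhang \cite{WZ} settled differently. In any rank $n$, the
number $N(n)$ is the first dimension in which a correlation matrix of that rank can force
some margin to have kurtosis at least $3n/(n+2)$ (Proposition~\ref{prop:kurt}). We ask
how large $N(n)$ is.

The classical bound is $N(n)\ge D:=\binom{n+1}2$. For $n\ge4$, equality requires $n+2$
to be an odd square \cite[Prop.~9.2]{Rez}. In the remaining dimensions the best lower
bound we know of is $D+1$. It is attained for $n=4,5,6$ \cite{Rez}, and with complex
linear forms $D+1$ terms suffice for every $n\ge9$ \cite{Fl}. Over the reals, Kerdock
codes give $N(n)\le D+n/2$ when $n$ is a power of $4$ \cite{CCKS,Ko}. Our main result,
Theorem~\ref{thm:main}, is that
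\[
  N(n)\ \ge\ \binom{n+1}2+cn\qquad\text{if $n\ge4$ and $n+2$ is not an odd square.}
\]
So the excess of the Kerdock construction is optimal up to a constant factor. We do not
compute $c$.

The same question arises for spherical designs. Bannai and Damerell \cite{BD} showed
that the lower bound of Delsarte, Goethals and Seidel \cite{DGS} is rarely attained. The
closest work to ours is that of Glazyrin and Nozaki \cite{GN}. For each even strength
$t\ge4$ they exclude designs with one extra point in high dimension, and they also study
designs with a small number of extra points. Theorem~\ref{thm:45} shows that an equally
weighted design of strength $4$ or $5$ which is not tight has at least $cn$ extra
points; for strength $5$ this order cannot be improved. Theorem~\ref{thm:high} gives
nearly linear or nearly quadratic bounds for each higher strength, with arbitrary
positive weights, in a set of dimensions of density one.

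The classical restrictions come from the integrality of an eigenvalue of large
multiplicity, as in Neumann's theorem on equiangular lines \cite{LS} and the theorems of
Larman, Rogers and Seidel \cite{LRS} and Nozaki \cite{No}. Our proofs build on that idea.
When $N=D+o(n)$, the matrix of signs of the inner products between the linear forms is
only approximately of low rank. An entropy argument controls the error. Determinants of
submatrices of order about $6n$ then show that, after a shift of the diagonal and the
removal of a few rows and columns, the rank is exactly low.

\section{Recasting the problem}\label{sec:red}

After normalising the linear forms, a representation with $N$ terms reads
\begin{equation}\label{eq:id}
  \sum_{j=1}^Nw_j\ip{a_j}{x}^4=\frac{3}{n(n+2)}\,|x|^4,\qquad w_j>0,\quad|a_j|=1 .
\end{equation}
Let $\sigma$ be the uniform law on the unit sphere. The right side is
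$\int\ip ux^4\,d\sigma(u)$, and fourth powers span the quartic forms. So \eqref{eq:id}
says that $\sum_jw_jf(a_j)=\int f\,d\sigma$ for every quartic form $f$. In particular
$\sum_jw_j=1$, and for symmetric matrices $A,B$,
\begin{equation}\label{eq:quad}
  \sum_jw_j\,(a_j\T Aa_j)(a_j\T Ba_j)=\frac{\tr A\tr B+2\tr AB}{n(n+2)} .
\end{equation}
We call $e=N-D$ the \emph{excess}, and $w(\Gamma)=\sum_{j\in\Gamma}w_j$ the
\emph{weight} of a set of indices $\Gamma$.

We first record the connection with correlation matrices. It is not needed later.

\begin{proposition}\label{prop:kurt}
Let $R=AA\T$ be a correlation matrix, where $A\in\R^{d\times n}$ has rank $n$ and rows
$a_j\T$. Some centred random vector with covariance $R$ has all fourth moments equal to
$3n/(n+2)$. One with all fourth moments strictly smaller exists if and only if no
subfamily of the $a_j$ satisfies an identity \eqref{eq:id}. Here the margins are allowed
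to differ.
\end{proposition}

\begin{proof}
For the first claim take $\sqrt n\,AU$ with $U\sim\sigma$. Necessity in the second claim
is the argument of \cite{WWW,Ph}: any such vector is $X=AV$ with $\Cov V=I$, so
\eqref{eq:id} and $\E|V|^4\ge n^2$ give $\sum_jw_j\E X_j^4\ge3n/(n+2)$.

If there is no identity, Farkas' lemma gives a linear functional on quartic forms which
equals $1$ at $|x|^4$ and is nonpositive at each $\ip{a_j}x^4$. Write it as
$f\mapsto\int f(1+\phi)\,d\sigma$ with $\phi$ a quartic form. Then $\int\phi\,d\sigma=0$
and $\int\ip{a_j}u^4\phi\,d\sigma<0$. For small $\varepsilon>0$, let $U$ have law
$(1-\varepsilon\phi)\sigma$, and put $V=(n/(1-\varepsilon\phi(U)))^{1/2}U$. Then $V$ is
symmetric, $\Cov V=I$, and
\[
  \E\ip{a_j}V^4=n^2\int\frac{\ip{a_j}u^4}{1-\varepsilon\phi(u)}\,d\sigma(u)<\frac{3n}{n+2}.
  \qedhere
\]
\end{proof}

The next lemma is the standard Naimark complement construction. Throughout,
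$G_{ij}=\ip{a_i}{a_j}$, and $\|\cdot\|_F$ is the Frobenius (Hilbert--Schmidt) norm.

\begin{lemma}\label{lem:z}
Given \eqref{eq:id}, we have $e\ge0$, and there are vectors $z_1,\dots,z_N\in\R^e$, with
Gram matrix $Z$, such that
\begin{gather}
  \sum_jw_jz_jz_j\T=I,\qquad\sum_jw_jz_j=0,\label{eq:iso}\\
  \frac1{w_j}=D+|z_j|^2,\qquad(n+2)G_{ij}^2=1-\frac2nZ_{ij}\quad(i\ne j).\label{eq:z}
\end{gather}
Moreover, for all real numbers $\phi_j$,
\begin{equation}\label{eq:bessel}
  \Bigl\|\sum_jw_j\phi_j\,(na_ja_j\T-I)\Bigr\|_F^2\le2\sum_jw_j\phi_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:quad}, the quadratic forms restrict to a $D$-dimensional subspace of
$L^2(w)$. This subspace contains the constants, and its reproducing kernel is $K(G_{ij})$,
where
\begin{equation}\label{eq:K}
  K(u)=\tfrac n2\bigl((n+2)u^2-1\bigr),\qquad K(1)=D .
\end{equation}
Let $z_j$ list the values at $j$ of an orthonormal basis of its orthogonal complement.
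Then \eqref{eq:iso} holds, and $K(G_{ij})+Z_{ij}=\delta_{ij}/w_j$, which is \eqref{eq:z}.
The matrix $A$ inside the norm in \eqref{eq:bessel} has trace zero, so
$\|A\|_F^2=n\sum_jw_j\phi_j\,a_j\T Aa_j$. Now apply Cauchy--Schwarz and \eqref{eq:quad}.
\end{proof}

We call the $z_j$ the \emph{defect vectors}. Note that $w_j\le1/D$, so any $o(n^2)$
indices have weight $o(1)$. Let $S$ be the matrix with zero diagonal and
$S_{ij}=\operatorname{sign}G_{ij}$ for $i\neq j$, where $\operatorname{sign}0=1$. Put
\[
  \lambda=\sqrt{n+2},\qquad H=\lambda G,\qquad Y=\tfrac2nZ,\qquad E=S+\lambda I-H .
\]
The matrix $H$ has rank $n$, and $E$ has zero diagonal. If $i\ne j$ and
$|Y_{ij}|\le\frac12$, then \eqref{eq:z} gives
\begin{equation}\label{eq:E}
  S_{ij}=\frac{H_{ij}}{\sqrt{1-Y_{ij}}},\qquad|E_{ij}|\le|Y_{ij}|,\qquad
  E_{ij}=\tfrac12H_{ij}Y_{ij}+O(Y_{ij}^2).
\end{equation}

\section{Fourth powers: long defect vectors}\label{sec:long}

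In this section we show that long defect vectors are rare when $e=o(n)$. The tool is a
lower bound for the number of points needed to approximate a random sum. In the
following lemma everything except $\beta$ may depend on $\kappa\to\infty$.

\begin{lemma}\label{lem:entropy}
Fix $\beta>0$. Let $g_1,\dots,g_\kappa$ be independent copies of a symmetric random
vector $g$ in a Euclidean space, with
\[
  |g|\le1,\qquad\E|g|^2\ge\beta,\qquad\E\ip gx^2\le\frac\rho\kappa|x|^2\ \text{ for all }x,
\]
where $\rho\to0$. Let $f$ be a random vector on the same probability space which takes at
most $M$ values and satisfies $\E|f-\sum_tg_t|^2=o(\kappa)$. Then
$\log M\ge(\beta/4-o(1))\,\kappa\log(1/\rho)$.
\end{lemma}

\begin{proof}
Put $X=\sum_tg_t$ and $W=\sup_{|x|\le1}\sum_t|\ip{g_t}x|$. Symmetrisation and the
contraction principle \cite[Thm.~4.12]{LT} give
$\E W\le\sqrt{\rho\kappa}+4\,\E|X|=O(\sqrt\kappa)$. We have
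\[
  \sum_t\bigl|\ip f{g_t}-|g_t|^2\bigr|\le W|f-X|+\sum_t|\ip{X-g_t}{g_t}| .
\]
The first term on the right is $o(\kappa)$ in probability, and the second has expectation
at most $\kappa\sqrt\rho$. Also $|g|^2\ge\beta/2$ with probability at least $\beta/2$.
Hence, with probability $1-o(1)$, at least $\beta\kappa/4$ indices $t$ satisfy
$\ip f{g_t}\ge\beta/4$. Since $\E|f|^2\le(1+o(1))\kappa$, this happens together with
$|f|^2\le3\kappa$ with probability at least $\frac12$.

For a fixed $x$ with $|x|^2\le3\kappa$, the event $\ip xg\ge\beta/4$ has probability at
most $48\rho/\beta^2$. A union bound over the values of $f$ and the sets of indices gives
$\frac12\le M\,2^\kappa(48\rho/\beta^2)^{\beta\kappa/4}$.
\end{proof}

\begin{lemma}\label{lem:long}
For any sequence of identities \eqref{eq:id} with $n\to\infty$ and $e=o(n)$, the set
$\Gamma_1=\{j:|z_j|^2>n^{3/4}\}$ has weight $o(1)$.
\end{lemma}

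\begin{proof}
Suppose that $w(\Gamma_1)$ is bounded away from zero along a subsequence. Implied
constants may depend on this bound. Put $Q=\sqrt{en}$ and $\eta^2=Q/n^2$. Since $e\ge1$,
we have $Q\to\infty$, $e=o(Q)$ and $Q=o(n)$.

\emph{Step 1: scaling by integers.} We use symmetric matrix scaling, as in \cite{MO}. The
function
\[
  \frac12\sum_{i,j\in\Gamma_1}w_iw_jx_ix_jZ_{ij}^2-Q\sum_{j\in\Gamma_1}w_j\log x_j
\]
attains a minimum over positive $x_j$, because $Z_{jj}>0$. At the minimum,
\begin{equation}\label{eq:scale}
  x_i\sum_{j\in\Gamma_1}w_jx_jZ_{ij}^2=Q\qquad(i\in\Gamma_1).
\end{equation}
So the $e\times e$ matrix $\Sigma_1=\sum_{j\in\Gamma_1}w_jx_jz_jz_j\T$ has
$\|\Sigma_1\|_F^2\le Q$, and $\tr\Sigma_1\le\sqrt{eQ}=o(Q)$. By \eqref{eq:scale} and
\eqref{eq:iso},
\[
  \sum_{i\in\Gamma_1}w_i\frac Q{x_i}=\sum_{i\in\Gamma_1}w_i\,z_i\T\Sigma_1z_i
  \le\tr\Sigma_1=\sum_{j\in\Gamma_1}w_jx_j|z_j|^2=o(Q).
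\]
By Markov's inequality, $\Gamma=\{j\in\Gamma_1:1\le x_j\le Q/|z_j|^2\}$ satisfies
$w(\Gamma_1\setminus\Gamma)=o(1)$. From now on all indices lie in $\Gamma$. Put
\[
  p_j=\frac{w_j}{w(\Gamma)}=O(n^{-2}),\qquad k_j=\lfloor\sqrt{x_j}\rfloor,\qquad
  \tilde z_j=k_jz_j,\qquad\Sigma=\sum_jp_j\tilde z_j\tilde z_j\T .
\]
Then $x_j/4\le k_j^2\le x_j\le Qn^{-3/4}$. From \eqref{eq:scale} and \eqref{eq:iso} we
obtain, uniformly in $i$,
\begin{equation}\label{eq:tilde}
  |\tilde z_i|^2\le Q,\quad\sum_jp_j\ip{\tilde z_i}{\tilde z_j}^2=O(Q),\quad
  \|\Sigma\|_F^2\asymp Q,\quad\|\Sigma\|_{\rm op}=O(Qn^{-3/4}).
\end{equation}
For the lower bound on $\|\Sigma\|_F^2$, note that by \eqref{eq:scale} the rows and
columns indexed by $\Gamma_1\setminus\Gamma$ contribute only $o(Q)$ to
$\|\Sigma_1\|_F^2=Qw(\Gamma_1)$.

Let $\tilde E_{ij}=k_ik_jE_{ij}$. We have $|Y_{ij}|\le2Q/n=o(1)$, so \eqref{eq:E} gives a
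constant $C\ge1$ with
\begin{equation}\label{eq:Etilde}
  |\tilde E_{ij}|\le2Q/n,\qquad\sum_jp_j\tilde E_{ij}^2\le C^2\eta^2 .
\end{equation}

\emph{Step 2: the spectrum of the error.} Regard $\tilde E$ as the operator
$x\mapsto\sum_jp_j\tilde E_{\cdot j}\,x(j)$ on $L^2(p)$, and let
$b_j=\sqrt n\,a_j\otimes\tilde z_j$. By \eqref{eq:E}, the kernel
$\lambda n^{-2}\ip{b_i}{b_j}$ differs from $\tilde E_{ij}$ by
$o(|\ip{\tilde z_i}{\tilde z_j}|/n)$ off the diagonal, and by $O(Q/\sqrt n)$ on it. The
squared Hilbert--Schmidt distance between the two operators is therefore
$o(\eta^2)+O(Q^2/n^3)=o(\eta^2)$.

The operator with kernel $\ip{b_i}{b_j}$ has the same nonzero eigenvalues as
$\Omega=\sum_jp_jb_jb_j\T$. Applying \eqref{eq:bessel} to each entry of
$\tilde z_j\tilde z_j\T$ gives $\|\Omega-I_n\otimes\Sigma\|_F^2=O(Q^2)$. Let $\mu_l$ and
$\nu_l$ be the ordered eigenvalues of $\tilde E$ and of $\lambda n^{-2}I_n\otimes\Sigma$,
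padded with zeros. Two applications of the Hoffman--Wielandt inequality, together with
\eqref{eq:tilde}, give
\[
  \sum_l(\mu_l-\nu_l)^2=o(\eta^2),\qquad\sum_l\nu_l^2\asymp\eta^2,\qquad
  \max_l\nu_l^2=o(\eta^2n^{-3/2}).
\]
Let $\Pi$ be the spectral projection of $\tilde E$ for the eigenvalues with
$\mu_l^2\le\eta^2n^{-3/2}$. Every other eigenvalue has $|\mu_l|\le2|\mu_l-\nu_l|$. Hence
$\|\Pi\tilde E\|_F^2\ge\beta C^2\eta^2$ for some constant $\beta>0$.

\emph{Step 3: reduction modulo one.} Fix an integer $\ell>40/\beta$ and let
$\kappa=\ell n$. Choose indices $j_1,\dots,j_\kappa$ with law $p$ and uniform signs
$\varepsilon_1,\dots,\varepsilon_\kappa$, all independently. Put
\[
  X=\sum_t\varepsilon_t\tilde E_{\cdot j_t}\in L^2(p),\qquad
  h=\sum_t\varepsilon_tk_{j_t}a_{j_t}\in\R^n .
\]
If $i$ is not one of the chosen indices, then
\begin{equation}\label{eq:mod}
  X(i)+\lambda k_i\ip{a_i}h=\sum_t\varepsilon_tk_ik_{j_t}S_{ij_t}\in\Z .
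\end{equation}
Let $\bar h$ be a point of $n^{-3}\Z^n$ nearest to $h$. As $k_j\le n^{1/8}$, it takes at
most $n^{5n}$ values for large $n$. The same is then true of the function
\[
  f(i)=-\frac1{2\pi}\sin\bigl(2\pi\lambda k_i\ip{a_i}{\bar h}\bigr).
\]
By \eqref{eq:mod}, $f(i)-X(i)=O(X(i)^2+1/n)$ when $i$ is not chosen. The chosen indices
have $p$-mass $O(1/n)$, and on them $(f(i)-X(i))^2=O(1+X(i)^4)$. By \eqref{eq:Etilde},
\[
  \E X(i)^4\le3(\kappa C^2\eta^2)^2+\kappa C^2\eta^2(2Q/n)^2=O(Q^2/n^2).
\]
Thus $\E\|f-X\|_{L^2(p)}^2=O(Q^2/n^2+1/n)=o(\kappa\eta^2)$.

Lemma~\ref{lem:entropy} now applies to $g_t=\varepsilon_t\Pi\tilde E_{\cdot j_t}/(C\eta)$
and the approximation $\Pi f/(C\eta)$, with $\rho=\kappa n^{-3/2}=\ell n^{-1/2}$. It gives
$5n\log n\ge(\beta\ell/8-o(1))\,n\log n$, contrary to the choice of $\ell$.
\end{proof}

\section{Fourth powers: the linear gap}\label{sec:gap}

We begin with an approximate form of the classical integrality argument.

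\begin{lemma}\label{lem:near}
Let $A$ be a symmetric $k\times k$ matrix with entries in $\{0,\pm1\}$, and let
$|\lambda|\le k$. Suppose that $A+\lambda I=H+E$, where $H$ has rank at most $r$ and
$r\log(6k)\le k/2$. Then $\dist(\lambda,\Z)\le10\|E\|_F/\sqrt k$.
\end{lemma}

\begin{proof}
Let $m$ be an integer nearest to $\lambda$, put $\delta=|m-\lambda|$, and suppose that
$\|E\|_F<\delta\sqrt k/10$. By the Eckart--Young theorem, $k-r$ of the eigenvalues of
$A+mI$ have the form $m-\lambda+\nu_l$ with $\sum_l\nu_l^2\le\|E\|_F^2$. At most $k/100$
of these vanish. Each has modulus at most $\frac12\exp(2|\nu_l|)$, and
$\sum_l|\nu_l|\le k/20$. The other $r$ eigenvalues have modulus at most $3k$. So the
product of the nonzero eigenvalues has modulus at most
$(6k)^r\,2^{-0.99k}\exp(k/10)<1$. But up to sign this product is a coefficient of the
characteristic polynomial, and hence a nonzero integer.
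\end{proof}

We write $B_\Gamma$ for the principal submatrix of $B$ on the set $\Gamma$.

\begin{lemma}\label{lem:rank}
For any sequence of identities \eqref{eq:id} with $n\to\infty$ and $e=o(n)$, the following
holds for large $n$. There are an odd integer $m=\lambda+o(1)$ and a set $\Gamma$ of weight
$1-o(1)$ such that $|z_j|^2\le n^{3/4}$ on $\Gamma$, and $(S+mI)_\Gamma$ has rank at most
$6n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:long}, $\Gamma_2=\{j:|z_j|^2\le n^{3/4}\}$ has weight $1-o(1)$. On this
set $w_j=(1+o(1))/D$, and by \eqref{eq:iso},
\begin{equation}\label{eq:row}
  \sum_iw_iZ_{ij}^2=|z_j|^2\le n^{3/4}\qquad(j\in\Gamma_2).
\end{equation}
So by \eqref{eq:E} the mean of $E_{ij}^2$ over pairs in $\Gamma_2$ is $O(n^{-5/4})$. By
averaging, the same holds on some subset of size $\lceil n\log^2n\rceil$.
Lemma~\ref{lem:near}, applied to this subset, gives an integer $m$ with
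\[
  (m-\lambda)^2=O(n^{-1/4}\log^2n).
\]

Put $B=S+mI$. Starting from the empty set, we grow a set $\Lambda\subset\Gamma_2$ with
$B_\Lambda$ nonsingular. Given $\Lambda$, let
\[
  \Lambda^*=\Bigl\{i\in\Gamma_2\setminus\Lambda:\
  \sum_{j\in\Lambda}Z_{ij}^2\le|\Lambda|\,n^{3/4}\log n\Bigr\}.
\]
By \eqref{eq:row}, $w(\Lambda\cup\Lambda^*)\ge w(\Gamma_2)-1/\log n$. If the Schur
complement of $B_\Lambda$ in $B_{\Lambda\cup\Lambda^*}$ vanishes, we stop and take
$\Gamma=\Lambda\cup\Lambda^*$; then $B_\Gamma$ has rank $|\Lambda|$. Otherwise the Schur
complement is a nonzero symmetric matrix, so it has a nonsingular principal submatrix of
order one or two. We add the corresponding indices to $\Lambda$ and continue.

Suppose that $k=|\Lambda|$ reaches $6n$ or $6n+1$. By construction,
\[
  \sum_{i\ne j\in\Lambda}Z_{ij}^2\le2k^2n^{3/4}\log n+kn^{3/2},
\]
where the last term accounts for indices added together. Hence
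\[
  \|B_\Lambda-H_\Lambda\|_F^2=k(m-\lambda)^2+\|E_\Lambda\|_F^2=O(n^{3/4}\log^2n).
\]
Since $H$ has rank $n$, this bounds the sum of the $k-n$ smallest squared singular values
of $B_\Lambda$. The sum of the $n$ largest is at most $\|B_\Lambda\|_F^2=O(n^2)$. Applying
the arithmetic--geometric mean inequality to each group, we get
\[
  1\le(\det B_\Lambda)^2\le(Cn)^n\bigl(Cn^{-1/4}\log^2n\bigr)^{5n}
\]
for a constant $C$. This is false for large $n$, so the process stops with $|\Lambda|<6n$.

Finally, if $m$ were even, then modulo $2$ the matrix $B_\Gamma$ would be the identity plus
the all-ones matrix. Its rank would then be at least $|\Gamma|-1>6n$.
\end{proof}

\begin{theorem}\label{thm:structure}
Consider a sequence of identities \eqref{eq:id} with $n\to\infty$ and $e=o(n)$. For all
large $n$ in the sequence, $n+2$ is an odd square. Moreover, $z_j=0$ on a set of indices of
weight $1-o(1)$.
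\end{theorem}

\begin{proof}
Take $m$ and $\Gamma$ from Lemma~\ref{lem:rank}, put $B=S+mI$, and restrict all matrices
to $\Gamma$.

\emph{Step 1: almost all defect vectors have the same length.} Define
\[
  T_{ij}=H_{ij}(1-Y_{ij})^{-1/2},\qquad P_{ij}=H_{ij}\bigl(1-(1-Y_{ij})^{1/2}\bigr),
\]
including on the diagonal. Both functions of $Y_{ij}$ have nonnegative Taylor
coefficients, so $T$ and $P$ are positive semidefinite by the Schur product theorem. By
\eqref{eq:E}, $T=B+\Delta$ for a diagonal matrix $\Delta$.

On the set where $\Delta_{jj}<0$, the matrix $B=T-\Delta$ is positive definite. So this set
has at most $6n$ elements. Next, multiplying $T=B+\Delta$ entrywise by $1-Y_{ij}$ gives
\[
  H_{ij}-(1-Y_{ij})B_{ij}=P_{ij}+(1-Y_{ij})\Delta_{ij}.
\]
The left side defines a matrix of rank at most $n+6n(e+1)=o(n^2)$. The right side is
positive definite on the set where $\Delta_{jj}>0$. Therefore
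$\Gamma_0=\{j\in\Gamma:\Delta_{jj}=0\}$ has weight $1-o(1)$. On $\Gamma_0$ we have
$\lambda(1-Y_{jj})^{-1/2}=m$, that is,
\[
  |z_j|^2=\zeta:=\frac n2\cdot\frac{m^2-n-2}{m^2}.
\]
If $m^2=n+2$ for all large $n$, we are done. Otherwise pass to a subsequence on which
$m^2\ge n+3$, so that $\zeta\ge\frac12-o(1)$. We shall derive a contradiction.

\emph{Step 2: almost all defect vectors take boundedly many values.} On $\Gamma_0$ we have
$B=T$, so
\[
  B_{ij}=m\,G_{ij}\,\Theta(z_i,z_j),\qquad
  \Theta(z,z')=\Bigl(\frac{n-2\zeta}{n-2\ip z{z'}}\Bigr)^{1/2}.
\]
The expansion of $\Theta$ in powers of $\ip z{z'}$ has strictly positive coefficients, and
polynomials interpolate arbitrary data on a finite set. Hence $\Theta$ is strictly positive
definite on the distinct values of the $z_j$. We may thus write
$\Theta(z,z')=\ip{\phi_z}{\phi_{z'}}$ with linearly independent unit vectors $\phi_z$. Then
$B_{\Gamma_0}$ is the Gram matrix of the vectors $\sqrt m\,a_j\otimes\phi_{z_j}$.

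Divide $\Gamma_0$ into classes according to the value of $z_j$. The rank of $B_{\Gamma_0}$
is the sum, over the classes, of the dimension spanned by the $a_j$ in the class. Within a
class, $G_{ij}=\pm1/m$ for $i\ne j$. Comparing the trace and the Frobenius norm of the Gram
matrix shows that a class of size $M$ spans at least $M/(1+M/m^2)\ge\frac12\min(M,n)$
dimensions. So the classes of size at most $n$ contain at most $12n$ indices in all, and
there are at most $12$ other classes.

After passing to a further subsequence, there are $L$ classes whose weights
$\omega_1,\dots,\omega_L$ have positive limits with sum $1$. Let $v_1,\dots,v_L$ be their
defect vectors. By \eqref{eq:iso}, $\omega_1\zeta\le1$, so $\zeta=O(1)$. By \eqref{eq:iso}
and Cauchy--Schwarz, the indices outside these classes contribute a vector of length $o(1)$
to $\sum_jw_jz_j=0$. Hence $|\sum_l\omega_lv_l|=o(1)$, and so $L\ge2$.

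Choose a constant $A$ with $|v_1-v_l|^2\le A+o(1)$ for all $l$. If $L=2$, we may take
$A=4$. Indeed, since $|v_1|=|v_2|$, the components of $v_1$ and $v_2$ along $v_1-v_2$ are
$\pm\frac12|v_1-v_2|$, and \eqref{eq:iso} gives $(\omega_1+\omega_2)|v_1-v_2|^2\le4$. The
$L\times L$ Gram matrix $\Theta=(\Theta(v_k,v_l))$ then satisfies
\begin{equation}\label{eq:theta}
  \det\Theta\le\prod_{l=2}^L\bigl(1-\Theta(v_1,v_l)^2\bigr)
  =\prod_{l=2}^L\frac{|v_1-v_l|^2}{n-2\ip{v_1}{v_l}}\le\Bigl(\frac{A+o(1)}n\Bigr)^{L-1}.
\end{equation}

\emph{Step 3: a determinant that is too small.} Let $\Pi$ be an orthogonal projection of
rank $r$ on $\R^n$. By \eqref{eq:quad}, under the law $w$ the quantity $|\Pi a_j|^2$ has
mean $r/n$ and variance at most $2r/n^2$. Let $U_l$ be the span of the $a_j$ in the $l$-th
class. Chebyshev's inequality for the projection onto $U_l^\perp$ gives
$\dim U_l^\perp\le2/\omega_l$. So $U=\bigcap_lU_l$ has dimension $n-O(1)$.

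Choose a basis $(a_j)_{j\in\Lambda_l}$ of $U_l$ from the $l$-th class, one vector at a
time. Suppose that between $n/4$ and $n/2$ vectors have been chosen, and let $\Pi$ project
onto their span. By Chebyshev's inequality, $\frac18\le|\Pi a_j|^2\le\frac34$ outside a set
of weight $O(1/n)$, so we can choose the next vector with this property. It follows that
$\det G_{\Lambda_l}\le(7/8)^{n/4-1}$.

Let $\Lambda=\bigcup_l\Lambda_l$ and $k=|\Lambda|=Ln-O(1)$. The matrix $B_\Lambda$ is
positive definite and all its entries are odd. Subtracting its first row from the others
shows that $\det B_\Lambda\ge2^{k-1}$. For an upper bound, replace each chosen basis by an
orthonormal basis of $U_l$ which extends a fixed orthonormal basis of $U$. Deleting unit
vectors from a family cannot decrease its Gram determinant, so
\[
  2^{k-1}\le\det B_\Lambda\le m^k\,(\det\Theta)^{\dim U}\prod_{l=1}^L\det G_{\Lambda_l}.
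\]
Insert \eqref{eq:theta}, use $m^2=(1+o(1))n$, and take $n$-th roots. We find
\[
  2^L\le(1+o(1))\,(7/8)^{L/4}A^{L-1}n^{1-L/2}.
\]
For $L\ge3$ the right side tends to $0$. For $L=2$ it tends to $4\sqrt{7/8}<4$. Both cases
are impossible.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that
\[
  N(n)\ge\binom{n+1}2+cn
\]
for every $n\ge4$ for which $n+2$ is not an odd square. If $n\ge4$ is a power of $4$, then
$cn\le N(n)-\binom{n+1}2\le n/2$.
\end{theorem}

\begin{proof}
If there were no such $c$, there would be a sequence of identities in these dimensions with
$e/n\to0$. Each has $e\ge1$ by \cite[Prop.~9.2]{Rez}, so $n\to\infty$. This contradicts
Theorem~\ref{thm:structure}. When $n$ is a power of $4$, the number $n+2$ is even, and the
$n/2+1$ mutually unbiased bases of $\R^n$ obtained from the Kerdock code satisfy
\eqref{eq:id} with equal weights \cite{CCKS,Ko}.
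\end{proof}

\begin{remark}
Theorem~\ref{thm:main} says nothing when $n+2$ is an odd square. In those dimensions it is
a long-standing problem whether $N(n)=D$, as happens for $n=7$ and $n=23$. By
Theorem~\ref{thm:structure} and \eqref{eq:z}, an identity with excess $o(n)$ would already
produce $(\frac12-o(1))n^2$ equiangular lines in $\R^n$.
\end{remark}

\section{Spherical designs: strengths 4 and 5}\label{sec:45}

A \emph{weighted $t$-design} in $\R^n$ is a finite set of distinct unit vectors $a_j$, with
weights $w_j>0$, such that $\sum_jw_jf(a_j)=\int f\,d\sigma$ for all polynomials $f$ of
degree at most $t$. The bound of \cite{DGS}, which also holds with weights, says that it
has at least $D_t(n)$ points, where
\[
  D_{2s}(n)=\binom{n+s-1}s+\binom{n+s-2}{s-1},\qquad D_{2s+1}(n)=2\binom{n+s-1}s .
\]
In particular $D_5(n)=2D$. A $5$-design need not be antipodal, but we show that a small one
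is antipodal apart from a few points.

\begin{lemma}\label{lem:lines}
There is an absolute constant $C$ such that, for large $n$, every weighted $5$-design in
$\R^n$ with $2D+e$ points lies on at most $D+Ce$ lines through the origin.
\end{lemma}

\begin{proof}
Let $K$ be as in \eqref{eq:K}, and put $K_{ij}=K(G_{ij})$ and $\tau_i=1-2Dw_i$. The
polynomial $(1+u)K(u)^2$ has degree $5$, so $\sum_{j\ne i}w_j(1+G_{ij})K_{ij}^2=D\tau_i$.
Thus $\tau_i\ge0$, and $\sum_i\tau_i=e$. Let $\tau>0$ be a small absolute constant, and
call $i$ \emph{good} if $\tau_i\le\tau$. At most $e/\tau$ indices are not good. Good indices
have weight at least $1/(4D)$. So for good $i$ and unit $v$, with sums over good $j$,
\begin{equation}\label{eq:good}
  \sum_{j\ne i}(1+G_{ij})\frac{K_{ij}^2}{D^2}\le4\tau_i,\qquad
  \sum_j\ip v{a_j}^2=O(n),\qquad\sum_j\ip v{a_j}^4\le6 .
\end{equation}

Call two good indices \emph{partners} if $G_{ij}<-\frac12$. For large $n$, we have
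$K(u)\ge D/5$ when $|u|\ge\frac12$. By \eqref{eq:good}, partners satisfy
$|a_i+a_j|^2\le200\tau$, and distinct good indices satisfy $G_{ij}<\frac12$. Hence a good
index $i$ has at most one partner, which we denote by $i'$. Let $\Lambda$ consist of one
index from each pair of partners, together with all good indices without a partner. Let
$\Lambda'$ be the set of $i\in\Lambda$ which have a partner with $a_{i'}\ne-a_i$. Then
$|\Lambda|\ge D-e/(2\tau)$, and the design lies on at most $|\Lambda|+|\Lambda'|+e/\tau$
lines.

In $L^2(w)$ the cubic forms are orthogonal to the $D$-dimensional space of quadratic forms.
So the tensors $a_j^{\otimes3}$ span at most $D+e$ dimensions. Put $f(u)=uK(u)/D$. There is
a symmetric bilinear form on symmetric $3$-tensors whose value at
$(a^{\otimes3},b^{\otimes3})$ is $f(\ip ab)$ for unit vectors $a,b$. For $i\in\Lambda'$ put
\[
  b_i=-a_{i'},\qquad u_i=\frac{b_i-a_i}{|b_i-a_i|},\qquad
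  d_i=\frac{b_i^{\otimes3}-a_i^{\otimes3}}{|b_i-a_i|}.
\]
For $\rho>0$, the matrix of the bilinear form on the tensors
$(a_i^{\otimes3})_{i\in\Lambda}$ and $(\sqrt\rho\,d_i)_{i\in\Lambda'}$ is
\[
  M=\begin{pmatrix}M_0&\sqrt\rho\,M_1\T\\\sqrt\rho\,M_1&\rho M_2\end{pmatrix},
\]
and it has rank at most $D+e$. We estimate the three blocks.

The block $M_0$ has unit diagonal, and $\|M_0\|_F^2\le|\Lambda|+8e$ by \eqref{eq:good}.

The $(i,j)$ entry of $M_1$ is $\ip{u_i}{a_j}f'(\theta)$ for some $\theta$ between $G_{ij}$
and $-G_{i'j}$. We have $f'(\theta)=O(\theta^2+1/n)$ and $u^2\le|K(u)|/D+1/n$. So for
$j\ne i$ the square of this entry is
\[
  O\bigl((K_{ij}^2+K_{i'j}^2)/D^2+\ip{u_i}{a_j}^2/n^2\bigr).
\]
For $j=i$ it is $O(\tau)$, since $|\ip{u_i}{a_i}|=\frac12|b_i-a_i|$. By \eqref{eq:good},
each row has squared norm $O(\tau+1/n)$. Thus $\|M_1\|_F^2\le|\Lambda'|/2$ if $\tau$ is
small and $n$ is large.

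The diagonal entries of $M_2$ are $(1-f(u))/(1-u)\ge1$, where
$u=\ip{a_i}{b_i}\in(\frac12,1)$. The $(i,j)$ entry is the average of
\[
  f''(\ip xy)\ip{u_i}y\ip x{u_j}+f'(\ip xy)\ip{u_i}{u_j}
\]
over $x$ in the segment $[a_i,b_i]$ and $y$ in the segment $[a_j,b_j]$. The square of this
expression is $O(\ip xy^4+\ip{u_i}y^4+n^{-2})$, and each of these terms is largest at
endpoints of the segments. Summing over $j$ with \eqref{eq:good} gives
$\|M_2\|_F^2\le C_0|\Lambda'|$ for an absolute constant $C_0$.

Since $2\mu-\mu^2\le1$ for real $\mu$, the rank of $M$ is at least $2\tr M-\|M\|_F^2$.
Taking $\rho=1/(2C_0)$, we obtain
\[
  D+e\ge|\Lambda|-8e+|\Lambda'|/(4C_0).
\]
Together with $|\Lambda|\ge D-e/(2\tau)$, this gives $|\Lambda|\le D+9e$ and
$|\Lambda'|=O(e)$.
\end{proof}

\begin{theorem}\label{thm:45}
There is an absolute constant $c>0$ with the following property. Let $t\in\{4,5\}$, and
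consider a weighted $t$-design in $\R^n$ with $N>D_t(n)$ points. If the weights are equal,
or if $n+7-t$ is not an odd square, then $N\ge D_t(n)+cn$.
\end{theorem}

\begin{proof}
Otherwise, for one value of $t$, there is a sequence of such designs with
$1\le N-D_t(n)=o(n)$. In particular $n\to\infty$.

Let $t=5$. Merging antipodal points gives an identity \eqref{eq:id}, whose excess is $o(n)$
by Lemma~\ref{lem:lines}. By Theorem~\ref{thm:structure} and \eqref{eq:z}, for large $n$
the number $n+2$ is an odd square and some line has weight $1/D$. Since $1/D>2/N$, the
original weights are not all equal. This contradicts the hypothesis.

Let $t=4$. For $(x,x_0)\in\R^{n+1}$, expanding the fourth powers gives
\[
  \sum_{j=1}^Nw_j\Bigl(\ip{a_j}x+\frac{x_0}{\sqrt{n+2}}\Bigr)^4+\frac{2(n+3)}{n(n+2)^2}\,x_0^4
  =\frac3{n(n+2)}\bigl(|x|^2+x_0^2\bigr)^2 .
\]
This is a representation on $\R^{n+1}$ with excess $N-D_4(n)$. By
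Theorem~\ref{thm:structure}, $n+3$ is an odd square for large $n$, so by hypothesis the
$w_j$ are equal. By \eqref{eq:z} the first $N$ defect vectors then have the same length,
and by Theorem~\ref{thm:structure} this length is zero. The second equation of
\eqref{eq:iso} shows that the last defect vector also vanishes. The first equation then
forces the excess to be zero, a contradiction.
\end{proof}

When $n$ is a power of $4$, the Kerdock bases and their negatives form an equally weighted
$5$-design with $D_5(n)+n$ points. So the order of this gap is best possible for $t=5$.

\section{Spherical designs: higher strengths}\label{sec:high}

For larger $t$ we use only Lemma~\ref{lem:near}, at the cost of a logarithmic factor and an
exceptional set of dimensions. We need two published results. First, the Hermite polynomial
$\He_s$ is irreducible over $\mathbb Q$ for even $s\ge4$ \cite{Sch}. Second, if $\Phi$ is a
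real polynomial, then $\Phi(\sqrt n)$ is equidistributed modulo one provided that $\Phi$
contains an odd power, or has an irrational coefficient other than its constant term. This
is a special case of Boshernitzan's criterion \cite{Bo}.

\begin{theorem}\label{thm:high}
Fix $t\ge6$, and let $\alpha=1$ if $t$ is even and $\alpha=2$ if $t$ is odd. For all $n$
outside a set of natural density zero, every weighted $t$-design in $\R^n$ has at least
$D_t(n)+n^\alpha/\log^2n$ points.
\end{theorem}

\begin{proof}
Put $s=\lfloor t/2\rfloor$; implied constants may depend on $t$. In terms of Gegenbauer
polynomials, let $K=C_s^{n/2}+C_{s-1}^{n/2}$ for even $t$, and $K=C_s^{n/2}$ for odd $t$.
On the sphere these are the reproducing kernels of the polynomials of degree at most $s$
and of the forms of degree $s$, respectively \cite{DGS}. So
$\int K(\ip au)^2\,d\sigma(u)=K(1)$ for unit $a$, and $D_t(n)=\alpha K(1)$.

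Suppose that a design has $D_t(n)+e$ points with $e\le n^\alpha/\log^2n$. For each $i$,
\[
  \sum_{j\ne i}w_j(1+G_{ij})^{\alpha-1}K(G_{ij})^2=K(1)\,\tau_i,\qquad\tau_i=1-D_t(n)w_i .
\]
The $\tau_i$ are nonnegative with sum $e$, so all but $2e$ points have weight at least
$1/(2D_t(n))$. Since $\sum_jw_jG_{ij}^{2s}=O(n^{-s})$, each of these points has inner
product less than $-\frac12$ with only $O(1)$ of the others. We can therefore select a set
$\Gamma$ of them with $|\Gamma|\asymp n^s$ and $G_{ij}\ge-\frac12$ on $\Gamma$. The mean of
$K(G_{ij})^2$ over distinct $i,j\in\Gamma$ is then $O(e)$.

Put $q_n(x)=s!\,n^{-s/2}K(x/\sqrt n)$. The generating function
\[
  \sum_{l\ge0}n^{-l/2}C_l^{n/2}(x/\sqrt n)\,u^l=\Bigl(1-\frac{2xu-u^2}n\Bigr)^{-n/2}
\]
shows that the coefficients of $q_n$ are polynomials in $n^{-1/2}$. It also shows that,
coefficient by coefficient,
\begin{equation}\label{eq:hermite}
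  q_n(x)=\begin{cases}\He_s(x+n^{-1/2})+O(1/n),&t\text{ even},\\
  \He_s(x)+O(1/n),&t\text{ odd}.\end{cases}
\end{equation}
Let $\xi_n$ be the largest root of $q_n$. It tends to the largest root $\xi>0$ of $\He_s$.
Let $\psi_n$ be the multiple of $q_n(x)/(x^\alpha-\xi_n^\alpha)$ with $\psi_n(\xi_n)=1$.
For odd $t$ the polynomial $q_n$ is even or odd. So in both cases $\psi_n$ is a polynomial
of degree $s-\alpha$, with values in $\{0,\pm1\}$ at the roots of $q_n$. Since the roots of
$\He_s$ are real and simple,
\[
  \dist\bigl(\psi_n(x),\{0,\pm1\}\bigr)=O(|q_n(x)|)
\]
uniformly for real $x$ and large $n$.

The matrix with entries $\psi_n(\sqrt n\,G_{ij})$ has rank $O(n^{s-\alpha})$ and constant
diagonal $\lambda_n=\psi_n(\sqrt n)=O(n^{(s-\alpha)/2})$. On $\Gamma$, its off-diagonal
entries have mean squared distance $O(e/n^s)$ from $\{0,\pm1\}$. The same holds on some
subset of size $k=\lceil n^{s-\alpha}\log^{3/2}n\rceil$. Let $A$ be the matrix with zero
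diagonal obtained by rounding these entries to $\{0,\pm1\}$. Lemma~\ref{lem:near} gives
\[
  \dist(\lambda_n,\Z)^2=O(ke/n^s)=O(\log^{-1/2}n).
\]
The number $\lambda_n$ depends only on $n$ and $t$. It therefore suffices to show that
$(\lambda_n)$ is equidistributed modulo one.

We have
\[
  \lambda_n=\frac{q_n(\sqrt n)}{n^{\alpha/2}-\xi_n^\alpha}\cdot
  \frac{\alpha\,\xi_n^{\alpha-1}}{q_n'(\xi_n)},\qquad
  q_n(\sqrt n)=n^{s/2}\bigl(1+O(1/n)\bigr).
\]
By the implicit function theorem, $\xi_n$ is an analytic function of $n^{-1/2}$ near $0$,
and hence so is $n^{-(s-\alpha)/2}\lambda_n$. Thus $\lambda_n=\Phi(\sqrt n)+o(1)$ for a real
polynomial $\Phi$. For even $t$, \eqref{eq:hermite} gives
$q_n'(\xi_n)=\He_s'(\xi)+O(1/n)$, so
\[
  \Phi(y)=\frac{y^{s-1}+\xi y^{s-2}+\cdots}{\He_s'(\xi)},
\]
which contains an odd power. For odd $t$, the leading term of $\Phi$ is
$2\xi y^{s-2}/\He_s'(\xi)$. This is an odd power if $s$ is odd. If $s$ is even, write
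$\He_s(x)=p(x^2)$, so that the leading coefficient is $1/p'(\xi^2)$. This number is
irrational, because $p$ is irreducible of degree at least $2$. In every case
$\Phi(\sqrt n)$, and hence $\lambda_n$, is equidistributed.
\end{proof}

A representation of $|x|^{2s}$ as a sum of $N$ powers $\ell_j^{2s}$ of real linear forms
gives an antipodal weighted $(2s+1)$-design with at most $2N$ points. So for each fixed
$s\ge3$, and all $n$ outside a set of density zero, such a representation needs at least
$\binom{n+s-1}s+n^2/(2\log^2n)$ terms.

\subsection*{Acknowledgements and disclosures}
The question studied here was suggested by Remark 3.2 of \cite{Ph}. The proofs and the text
were produced by a large language model, and have not been refereed.

\end{document}
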